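# The Value of Heterogeneous Generalization: A Tight Bound and Near-Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

How much information can a publisher retain by generalizing records heterogeneously, along a regular bipartite graph, instead of in identical groups? So far the evidence has been experimental. We prove that for ℓ-diversity, under the Global Certainty Penalty, the worst-case ratio between the best homogeneous loss and the best heterogeneous loss lies between ℓ−1 and 6ℓ−3. For k-anonymity the ratio is only O(log k), and it is bounded for every fixed schema. The existing bucket-based algorithm realizes none of this gain: on inputs that need no dummy tuples, its loss is an average of losses of homogeneous releases.

We then give polynomial-time algorithms that realize the gain. For a fixed schema, one approximates optimal heterogeneous ℓ-diversity and β-likeness within O(1/ε), while relaxing the confidence bounds by a factor 1/(1−ε). Another keeps the bounds exactly. For a fixed degree and number of sensitive values, its additive error vanishes as the table grows, on a fixed number of numerical attributes or a fixed finite domain. A third handles several sensitive attributes when the permitted match counts are at least logarithmic. The privacy guarantees of these algorithms are syntactic.

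## 1 Introduction

Syntactic anonymization replaces the *quasi-identifier* (*QI*) values of each tuple by a region containing them, so that every individual matches records with a variety of sensitive values (SVs). A *homogeneous* scheme forms groups and publishes one region per group. A *heterogeneous* scheme requires only that matches form a regular bipartite graph [8, 23].

Gkountouna et al. [13] posed the problems of minimizing information loss under heterogeneous ℓ-diversity and β-likeness. They proposed a bucket-based algorithm and measured substantial gains over earlier heuristics. Such measurements leave two questions open: how much is heterogeneity itself worth, and can its worth be realized efficiently?

Table 1 shows that the stakes are high. The data has one QI, the district, and we ask for 5-diversity.

**Table 1: Forty tuples, counted by district and SV**

| | a | b | c | d | e |
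|---|---|---|---|---|---|
| West | 8 | 0 | 4 | 4 | 4 |
| East | 0 | 8 | 4 | 4 | 4 |

Every 5-diverse group contains both a and b, so a homogeneous release erases the district of all forty records. A heterogeneous release erases it from only ten. Five a-records each match their owner and four eastern tuples, and five b-records do the reverse. The remaining records stay exact and supply the remaining matches. A homogeneous scheme blurs a whole group to dilute one record; a heterogeneous scheme can blur that record alone.

In this paper, we establish the following results.

1. **The gain.** For ℓ-diversity, the largest possible gain is Θ(ℓ), with any number of attributes (Theorem 2). For k-anonymity it is at most logarithmic (Theorem 1).
2. **The existing algorithm.** Without dummy tuples, the algorithm of [13] never beats the best homogeneous release (Theorem 3). It can lose a factor ℓ−1 against the optimum.
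3. **Constant-factor approximation.** Exact optimization is NP-hard (Theorem 4). With a relaxation of 1/(1−ε) in the confidence bounds, both problems of [13] admit an O(κ/ε)-approximation (Theorem 5). Here κ is bounded in terms of the QI schema alone; for d numerical attributes, κ ≤ d.
4. **No relaxation.** With the bounds kept exactly, we obtain an additive guarantee (Theorem 6). For β-likeness we also obtain a logarithmic ratio, for a fixed schema and all β outside a small set (Corollary 2).
5. **Several sensitive attributes.** We treat this case, left open in [13], when the permitted match counts are at least logarithmic and may be exceeded by a factor 1+ε (Theorem 7).

Throughout, the optimum is taken over regular generalization graphs, and privacy means the condition on matches used in [13]. Section 6 discusses adversaries who know the algorithm.

## 2 Background and Related Work

**Homogeneous Schemes.** Optimal k-anonymization is NP-hard [20]. It can be approximated within O(k) in polynomial time [1], and within O(log k) in time $n^{O(k)}$ [12]. A metric clustering version has a constant-factor approximation [2]. For ℓ-diversity [19], Xiao, Yi and Tao give an ℓd-approximation under suppression [25], and Li, Yi and Zhang give a 2-approximation for the largest cluster radius [18]. The β-likeness model is due to Cao and Karras [5].

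**Heterogeneous Schemes.** Homogeneity was relaxed in [11], and regular generalization graphs were developed in [8, 23]. To our knowledge, no approximation guarantee was known for heterogeneous ℓ-diversity or β-likeness, nor any tight bound on the advantage over homogeneous releases.

**Borrowed Techniques.** Our grouping step adapts the primal-dual method of [2, 6, 16] and the conversion of covers into partitions in [12, 20]. We need its cost bounded against a *heterogeneous* optimum, so we give the proof. Flow rounding under color constraints is familiar from fair clustering [3]. Lemma 1 is a case of symmetric basis exchange in matroids [4]. We freely use the integrality of network flows with integral data.

**Measuring Utility.** For a nonempty set $S$ of tuples, let $c(S)$ be the average, over the $d$ QI attributes, of the Normalized Certainty Penalty of the smallest region containing $S$. A numerical attribute contributes its range on $S$ divided by its domain length. A categorical attribute $A$ that takes $t$ values on $S$ contributes $(t-1)/(|A|-1)$.

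The function $c$ is monotone, takes values in $[0,1]$, and vanishes on singletons. Moreover, $c(S\cup S')\le c(S)+c(S')$ whenever $S$ and $S'$ intersect. Call a family of sets *connected* if its intersection graph is connected. By induction,

$$c\Big(\bigcup_t S_t\Big)\le\sum_t c(S_t)\quad\text{for every connected family.}\tag{1}$$

In particular, $\delta(i,i')=c(\{i,i'\})$ satisfies the triangle inequality.

Let $\kappa_0$ be the number of numerical attributes plus the sum of $|A|-1$ over categorical attributes. Considering each attribute separately gives $c(S)\le\kappa_0\operatorname{diam}_\delta(S)$. Equation (1) gives $c(S)\le|S|\operatorname{diam}_\delta(S)$. Hence sets of at most $\mu$ tuples satisfy

$$c(S)\le\kappa\operatorname{diam}_\delta(S),\qquad \kappa=\min\{\mu,\kappa_0\}.\tag{2}$$

## 3 From Groups to Graphs

Consider tuples $1,\dots,n$ with SVs $s_1,\dots,s_n$. There are $m$ distinct SVs, and SV $v$ has frequency $\phi_v$. *Record* $j$ is the published form of tuple $j$ and carries $s_j$.

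**Definition 1 (Generalization graph).** *A policy $(\mu,b)$ consists of a degree $\mu$ and integer bounds $b_v$. A $(\mu,b)$-graph gives each record $j$ a set $N_j$ of $\mu$ tuples, its matches, such that:*

1. *every tuple matches exactly $\mu$ records;*
2. *every tuple matches at most $b_v$ records of SV $v$;*
3. *$j\in N_j$ for every $j$.*

*A loose graph need not satisfy condition 3.*

Record $j$ is published with the smallest region containing $N_j$. The *loss* of the graph is $L(G)=\sum_j c(N_j)$, and its Global Certainty Penalty (GCP) is $L(G)/n$. We write OPT for the least loss under a given policy. A policy is *feasible* if it has a graph; then every $b_v\ge1$.

**Problem 1 (ℓ-diversity).** *Minimize the loss for $\mu=\ell$ and $b_v=1$.*

**Problem 2 (β-likeness).** *Minimize the loss over all degrees $\mu$, with $b_v=\lfloor(1+\beta)\phi_v\mu\rfloor$.*

Heterogeneous k-anonymity is the policy $\mu=b_v=k$.

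A homogeneous release is a partition $\mathcal U$ of the tuples, with loss $L(\mathcal U)=\sum_{U\in\mathcal U}|U|c(U)$. It is ℓ-diverse if every SV has frequency at most $1/\ell$ in every group. It is β-like if every SV $v$ has frequency at most $(1+\beta)\phi_v$ in every group. A *μ-partition* is one whose groups have at least $\mu$ tuples.

### 3.1 Grouping

Without constraints on SVs, heterogeneity gains little. Let $H_\mu$ denote the harmonic number.

**Theorem 1.** *From the QIs and $\mu\le n$ alone, we can compute in polynomial time a μ-partition $\mathcal U$ such that $L(\mathcal U)\le48\kappa L(G)$ for every graph $G$ of degree $\mu$. In time $n^{O(\mu)}$ we can achieve $L(\mathcal U)\le2H_\mu L(G)$.*

*Proof.* It suffices to cover the tuples by μ-sets of small total cost $C=\sum c(S)$. Indeed, while two sets share a tuple, delete it from one that has more than $\mu$ tuples, or merge the two if both have exactly $\mu$. By (1), the total cost does not grow. We end with a partition into groups of sizes $\mu,\dots,2\mu-1$, whose loss is at most $2\mu C$.

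The sets $N_j$, each with weight $1/\mu$, form a fractional cover of cost $L(G)/\mu$. The greedy algorithm, run over all μ-sets, costs at most $H_\mu$ times any fractional cover [7]. This proves the second claim.

For the first claim, consider all δ-balls that are centered at a tuple, have a pairwise distance as radius, and contain at least $\mu$ tuples. Raise variables $\alpha_i$ from zero at equal speed. A ball $B$ of radius $\rho$ becomes *tight* when

$$\sum_{i\in B}(\alpha_i-\rho)^+=\mu\rho .$$

At that moment, all variables in $B$ stop. Eventually every variable stops, and the left side never exceeds the right. A tuple stopped by a ball of radius $\rho$ has $\alpha_i\ge\rho$.

The set $N_j$ lies in a ball centered at $j$ of radius at most $c(N_j)$. Hence $\sum_{i\in N_j}\alpha_i\le2\mu c(N_j)$. Summing over $j$ gives

$$\sum_i\alpha_i\le2L(G).$$

A *contributor* to a tight ball is a member with $\alpha_i>\rho$. Scan the tight balls by decreasing radius, and select each that shares no contributor with an earlier selection. The selected radii satisfy $\sum\mu\rho\le\sum_i\alpha_i$.

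Suppose tuple $i$ was stopped by $B$, of radius $\rho$. If $B$ is selected, assign $i$ to it. Otherwise $B$ shares a contributor $h$ with a selected ball of radius $\rho'\ge\rho$, and we assign $i$ to that ball. Then $i$ is within $3\rho'$ of its center. Also $\rho'<\alpha_h\le\alpha_i$, since $h$ stopped no later than the moment $B$ became tight.

A selected ball of radius $\rho$ with $t$ assigned tuples yields $\lceil t/\mu\rceil$ sets of size $\mu$, the last padded from the ball. By (2), each costs at most $6\kappa\rho$. Therefore

$$C\le\frac{6\kappa}{\mu}\sum_{\text{selected}}(t+\mu)\rho\le\frac{12\kappa}{\mu}\sum_i\alpha_i\le\frac{24\kappa}{\mu}L(G).\qquad\square$$

### 3.2 Dealing Matches

Call a set of $\mu$ records *admissible* if it has at most $b_v$ records of each SV $v$.

**Lemma 1.** *Let $M,M'$ be admissible and $j\in M'\setminus M$. Then some $j'\in M\setminus M'$ makes both $M-j'+j$ and $M'-j+j'$ admissible.*

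*Proof.* If $M\setminus M'$ contains a record of SV $s_j$, take it. Otherwise $M$ has fewer records of that SV than $M'$. Since $|M|=|M'|$, another SV occurs more often in $M$ than in $M'$. Take $j'\in M\setminus M'$ of that SV. □

The lemma supplies an operation that we call a *repair of $i$*. Suppose tuple $i$ does not match record $i$, while tuple $i'$ does. Apply Lemma 1 to their sets of records. Tuple $i$ receives record $i$ and hands some record $j'$ to tuple $i'$. Conditions 1 and 2 persist, and no tuple loses its own record.

**Lemma 2.** *Let $\mathcal U$ be a μ-partition, and let integers $x_{jU}\ge0$ satisfy*

$$\sum_U x_{jU}=\mu,\qquad\sum_jx_{jU}=\mu|U|,\qquad\sum_{j:s_j=v}x_{jU}\le b_v|U|.$$

*We can build in polynomial time a loose $(\mu,b)$-graph with $|N_j\cap U|=x_{jU}$. If $x_{jU}\ge1$ whenever $j\in U$, we can also ensure condition 3.*

*Proof.* For each $U$, list $x_{jU}$ copies of every record $j$, sorted by SV and then by record. Deal the list cyclically to the tuples of $U$. Each tuple gets $\mu$ entries, at most $b_v$ of them of SV $v$. It gets no record twice, since $x_{jU}\le\mu\le|U|$.

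Under the additional hypothesis, each missing own match can be repaired with a partner in the same group. Such repairs preserve all $x_{jU}$. □

Taking a single group shows that a policy is feasible whenever $\mu\le n$ and $\mu\phi_v\le b_v$ for all $v$. Counting matches shows that these conditions are also necessary.

### 3.3 Restoring True Matches

Repairs between groups enlarge regions, and one enlargement may feed another. Nevertheless, their total cost is bounded.

**Lemma 3.** *Given a loose $(\mu,b)$-graph and sets $R_j\supseteq N_j\cup\{j\}$, we can build in polynomial time a $(\mu,b)$-graph of loss at most $2\sum_jc(R_j)$.*

*Proof.* Perform repairs until condition 3 holds. Each index is repaired at most once. To each current match $(i,j)$, between tuple $i$ and record $j$, we attach a set $\Gamma(i,j)$ of already repaired indices. We maintain two invariants:

- the sets attached to different matches are disjoint;
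- the family consisting of $R_j$ and all $R_h$ with $h\in\Gamma(i,j)$ is connected, and its union contains $i$.

Initially all attached sets are empty. A repair of $i$ replaces $(i',i)$ and $(i,j')$ by $(i,i)$ and $(i',j')$. Set

$$\Gamma(i,i)=\emptyset,\qquad\Gamma(i',j')=\Gamma(i,j')\cup\{i\}\cup\Gamma(i',i).$$

Disjointness persists because $i$ had not been repaired. The two old families are joined at tuple $i$, which lies in $R_i$, and their union contains $i'$. So the second invariant persists too.

By (1), the final cost of record $j$ is at most $c(R_j)$ plus the sum of $c(R_h)$ over the indices attached to its matches. Each index is attached at most once. □

## 4 Heterogeneous ℓ-diversity

### 4.1 Delimiting the Gain

**Theorem 2.** *Let $\ell\ge2$.*

*(a) Every ℓ-diverse graph $G$ can be converted into an ℓ-diverse partition of loss at most $(6\ell-3)L(G)$.*

*(b) Some table with one binary QI has an ℓ-diverse, 0-like graph of GCP $1/(\ell-1)$, while every ℓ-diverse partition has GCP 1. On that table, every β-like partition with $0\le\beta<1$ has GCP at least $(1-\beta)/(2+2\beta)$.*

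*Proof.* (a) Draw an arc $j\to i$ for each $i\in N_j$. Indegrees equal outdegrees, so each weak component is strongly connected. We treat components separately. Fix one with $q\ell+r$ tuples, where $q\ge1$ and $0\le r<\ell$, and let $L_0$ be its loss.

*Forming blocks.* Choose a spanning tree directed toward a root. Each $j$ has at most one outgoing tree arc, of δ-length at most $c(N_j)$. The tree thus has length at most $L_0$, and visiting the tuples in depth-first order gives a path of length at most $2L_0$. Cut this order into $q$ *blocks* of ℓ tuples and a *leftover* of $r$ tuples. By (1), the blocks $P$ satisfy $\sum_Pc(P)\le2L_0$.

*Assigning records.* Let record $j$ send the amount $|N_j\cap P|/\ell$ to each part $P$, including the leftover. A block receives ℓ in total and at most 1 of each SV. The leftover receives $r$ in total and less than 1 of each SV. By flow integrality, we can assign each record $j$ to a single part meeting $N_j$, so that every block gets ℓ records of distinct SVs.

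*Emptying the leftover.* Fix an SV $v$. Call a record $j$ of that SV adjacent to the blocks that meet $N_j$. In the fractional assignment, a set $J$ of such records sends less than 1 to the leftover and at most 1 to each block. It therefore has at least $|J|$ adjacent blocks.

By Hall's theorem, all records of SV $v$ can be matched to distinct blocks. Starting from the current assignment, we reach such a matching along augmenting paths, so every block that had a record of SV $v$ still has one. Do this for each $v$. Now every block has between ℓ and $\ell+r\le2\ell-1$ records, all of distinct SVs.

*Bounding the loss.* Let $S_P$ consist of the tuples whose records are assigned to block $P$. These sets form an ℓ-diverse partition of the component. By (1),

$$c(S_P)\le c(P)+\sum_{j\in S_P}c(N_j).$$

Thus $\sum_Pc(S_P)\le3L_0$, and the loss is at most $3(2\ell-1)L_0$.

(b) We extend Table 1. Let $q=\ell-1$, and use ℓ SVs with $2q$ tuples each. All tuples of SV a are western, all of SV b are eastern, and every other SV is split evenly. Each district has $q\ell$ tuples.

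Let ℓ of the a-records have one match in the West and $\ell-1$ in the East. Treat b symmetrically, and keep all other matches at home. Each district then receives exactly $q\ell$ matches of each SV. Lemma 2 gives a graph in which each tuple matches every SV once. Its loss is $2\ell$, so its GCP is $2\ell/(2q\ell)=1/(\ell-1)$.

An ℓ-diverse group must contain all ℓ SVs, so it spans both districts. In a β-like partition, purely western groups hold at most $(1+\beta)q$ tuples of SV a. At least $(1-\beta)q$ such tuples are therefore in mixed groups. Those groups contain at least $(1-\beta)q\ell/(1+\beta)$ tuples, each of cost 1. □

### 4.2 The Limit of Bucketization

The algorithm of [13] splits the tuples into $\mu$ equal buckets. For each bucket in turn, it computes a perfect matching to every other bucket. A record's set $N_j$ consists of its own tuple and its partners in these matchings [13, Algorithm 2]. A final randomization allots SVs and does not affect the loss.

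**Theorem 3.** *On every input needing no dummy tuples, this algorithm has loss at least that of the best ℓ-diverse (respectively, β-like) partition, whichever matching routine it uses.*

*Proof.* For a bucket $B$, the sets $N_j$ with $j\in B$ form a partition $\mathcal U_B$, with one tuple from each bucket in every group. These groups are ℓ-diverse by Theorem 2 of [13], or β-like by Equation (5) of [13]. Finally,

$$\sum_jc(N_j)=\frac1\mu\sum_B\sum_{j\in B}\mu\,c(N_j)=\frac1\mu\sum_BL(\mathcal U_B).\qquad\square$$

On the table of Theorem 2(b), the algorithm thus loses a factor of at least $\ell-1$. This is consistent with the experiments in [13], whose baselines are not optimal homogeneous releases.

### 4.3 Hardness

**Theorem 4.** *Problem 1, with ℓ part of the input, is NP-hard even for one categorical QI.*

*Proof.* We reduce from the strongly NP-hard 3-Partition problem [10]. It asks whether numbers $w_1,\dots,w_{3t}\in(B/4,B/2)$, of sum $tB$, split into $t$ sets of sum $B$.

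Put $\ell=B+1$ and create $4t$ QI values, called locations. Each of $t$ *bins* has $\ell+1$ tuples, two of SV a. *Item* $u$ has $\ell+w_u$ tuples, one of SV a. All other tuples have unique SVs. Up to normalization, the loss counts the pairs formed by a record and a foreign location that it matches. We show that $6t$ pairs suffice exactly when the instance is solvable.

Given a solution, let one a-record of each bin have $w_u$ matches at each of its three items, and one at home. Let one other record of item $u$ have $w_u$ matches at its bin. Keep everything else at home and apply Lemma 2. This creates $6t$ pairs.

Conversely, there are $5t\ell$ tuples and $5t$ a-records, so every tuple matches exactly one a-record. The other records of item $u$ need $\ell(\ell+w_u-1)$ matches, but only $(\ell-1)(\ell+w_u)$ are available there. Such records therefore create at least $3t$ pairs.

If the total is at most $6t$, the a-records create at most $3t$ pairs. Viewed as edges on $4t$ locations, these leave at least $t$ components. A bin has a surplus of $B$ a-matches, item $u$ has a deficit of $w_u$, and each component must balance. Hence each component has exactly one bin, and its items sum to $B$. □

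## 5 Generalization by Transport

Our algorithms first group tuples by their QIs, ignoring SVs. They then transport records between groups by a minimum-cost flow.

### 5.1 A Constant-Factor Algorithm

A flow pays for a record's average displacement, while GCP pays for its whole region. A single distant match can thus be cheap for the flow and expensive for GCP. We avoid this by moving matches in large bundles, so that each record visits few groups. A small reduction of the degree makes room for the bundles.

**Algorithm 1: Generalization by transport**

*Data:* a feasible policy $(\mu,b)$, a μ-partition $\mathcal U$, and $0<\varepsilon<1$.

1. If $\varepsilon\mu<4$, set $\tau=1$ and $T=\mu$. Otherwise set $\tau=\lfloor\varepsilon\mu/2\rfloor$ and $T=\lfloor\mu/\tau\rfloor-1$. Put $\mu'=\tau T$.
2. Find integers $z_{jU}\ge0$ minimizing $\sum z_{jU}\,c(\{j\}\cup U)$ subject to
$$\sum_Uz_{jU}=T,\qquad\sum_jz_{jU}=T|U|,\qquad\sum_{j:s_j=v}z_{jU}\le\Big\lfloor\frac{b_v|U|}{\tau}\Big\rfloor.$$
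3. Apply Lemma 2 to $x=\tau z$, with degree $\mu'$.
4. Restore true matches by Lemma 3.

**Theorem 5.** *Algorithm 1 runs in polynomial time and returns a $(\mu',b)$-graph with $(1-\varepsilon)\mu\le\mu'\le\mu$. Its loss is at most*

$$\frac8\varepsilon\big(\mathrm{OPT}+L(\mathcal U)\big),$$

*where OPT refers to $(\mu,b)$. With the partitions of Theorem 1, the ratio is at most $8(1+48\kappa)/\varepsilon$ in polynomial time, or $8(1+2H_\mu)/\varepsilon$ in time $n^{O(\mu)}$.*

*Proof.* In the first case of Step 1, $\mu'=\mu$. In the second, $\varepsilon\mu/4\le\tau\le\varepsilon\mu/2$ and $\mu-2\tau<\mu'\le\mu-\tau$. In both cases the degree is as claimed and $1\le T\le4/\varepsilon$.

Step 2 is a flow problem along arcs $j\to(U,s_j)\to U$. Let $(N_j)$ be an optimal $(\mu,b)$-graph and put

$$z^*_{jU}=T|N_j\cap U|/\mu .$$

This vector satisfies both equations. Its load at $(U,v)$ is at most $Tb_v|U|/\mu$, which meets the capacity in the first case. In the second case, $b_v|U|\ge\mu$ gives

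$$\frac{Tb_v|U|}{\mu}\le\frac{b_v|U|}{\tau}\Big(1-\frac\tau\mu\Big)\le\frac{b_v|U|}{\tau}-1 .$$

So $z^*$ is a feasible fractional flow. Whenever $N_j$ meets $U$, Equation (1) gives $c(\{j\}\cup U)\le c(N_j)+c(U)$. Hence $z^*$ costs at most $T(\mathrm{OPT}+L(\mathcal U))$, and so does the integral optimum $z$.

The vector $\tau z$ meets the hypotheses of the first part of Lemma 2. Let $R_j$ consist of $j$ and all groups with $z_{jU}>0$. By (1) and integrality,

$$c(R_j)\le\sum_Uz_{jU}\,c(\{j\}\cup U).$$

Lemma 3 now bounds the loss by $2T(\mathrm{OPT}+L(\mathcal U))$. □

**Corollary 1.** *For a fixed QI schema, we can find in polynomial time:*

- *an $\ell'$-diverse graph, $\ell'\ge(1-\varepsilon)\ell$, whose loss is $O(1/\varepsilon)$ times the optimum of a feasible instance of Problem 1;*
- *a $\beta'$-like graph, $1+\beta'=(1+\beta)/(1-\varepsilon)$, whose loss is $O(1/\varepsilon)$ times the optimum of Problem 2.*

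*Proof.* The first claim is Theorem 5. For the second, try every feasible $\mu\le n$ and keep the best output. Its SV frequencies are at most $b_v/\mu'\le(1+\beta)\phi_v/(1-\varepsilon)$. □

For most values of β, the relaxation can be removed.

**Corollary 2.** *Fix a table whose smallest positive distance $\delta(i,i')$ is λ, and let $0<\eta\le1$. A polynomial-time algorithm returns a β-like graph for every $\beta\ge0$. Its approximation ratio is $O(\kappa_0\log(2n/\lambda)/\eta)$, except when $\ln(1+\beta)$ lies in a set of measure at most η that depends on the table.*

*Proof.* Let $F(x)$ be the optimum of Problem 2 at $1+\beta=e^x$. It is nonincreasing, with values in $\{0\}\cup[\lambda,n]$. Put

$$D=2+\log_2(n/\lambda),\qquad\varepsilon=\eta/(2D),\qquad h=-\ln(1-\varepsilon)\le2\varepsilon.$$

For $x<h$, return the complete graph. Otherwise run Corollary 1 at $x-h$. The output is β-like and has loss $O(\kappa_0/\varepsilon)F(x-h)$.

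Call $x$ exceptional if $x<h$ or $F(x-h)>2F(x)$. Each progression $x_0,x_0+h,\dots$ with $0\le x_0<h$ has at most $D$ exceptional points. Their total measure is therefore at most $hD\le\eta$. □

### 5.2 Keeping the Policy Exactly

With larger groups, few records need to be split between destinations. We can then keep the policy and pay the optimum only once.

**Theorem 6.** *Given a feasible policy $(\mu,b)$ with $\mu\ge2$, and a μ-partition $\mathcal U$ into $g$ groups, we can find in polynomial time a $(\mu,b)$-graph of loss at most*

$$\mathrm{OPT}+2L(\mathcal U)+2gm .$$

*Proof.* Let $X_{Uv}$ count the tuples of SV $v$ in $U$. Reserve one match of each record in its own group, and route the rest through the following network.

- Source $(U,v)$ supplies $(\mu-1)X_{Uv}$ units.
- It has an uncapacitated arc to each intermediate node $(W,v)'$, with unit cost $c(U\cup W)/(\mu-1)$.
- Node $(W,v)'$ has an arc of capacity $b_v|W|-X_{Wv}$ to sink $W$, which demands $(\mu-1)|W|$ units.

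The matches $i\in N_j\setminus\{j\}$ of an optimal graph give a feasible flow. If $j\in U$ and $i\in W$, then $c(U\cup W)\le c(U)+c(N_j)+c(W)$. Every record sends, and every tuple receives, $\mu-1$ units. This flow therefore costs at most $\mathrm{OPT}+2L(\mathcal U)$.

Take an extreme optimal flow. It is integral, and its positive uncapacitated arcs form a forest, so there are fewer than $2gm$ of them. For each such arc, carrying $f$ units from $(U,v)$ to $(W,v)'$, dedicate $\lfloor f/(\mu-1)\rfloor$ records of the source to $W$. Distribute the remaining units among the remaining records of each source, $\mu-1$ to each. There are no more remaining records than positive arcs.

Lemma 2 turns these counts, together with the reserved matches, into a $(\mu,b)$-graph. A dedicated record costs at most $c(U\cup W)$, which the flow pays. Every other record costs at most 1. □

**Corollary 3.** *For a feasible policy with $\mu\ge2$, we can find in polynomial time a graph that obeys it exactly and exceeds the optimal GCP by at most:*

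*(a) $16(k/n)^{1/d}+2m/k$, for $d$ numerical QIs and any integer $\mu\le k\le n$;*

*(b) $O(D(\mu+m)/n)$, if the table has $D$ distinct QI combinations.*

*For fixed $d,m,\mu$, a suitable $k$ makes (a) $O(n^{-1/(d+1)})$.*

*Proof.* (a) Divide the normalized domain into $r^d$ equal cells, where $r=\lfloor(n/k)^{1/d}\rfloor$. Order them so that consecutive cells are adjacent, and sort the tuples accordingly. Cut the sequence into $g\le n/k$ groups with sizes in $[k,2k)$. A group spanning $t$ consecutive cells costs at most $t/r$, and the spans sum to at most $r^d+g$. Hence $L(\mathcal U)\le4n/r\le8n(k/n)^{1/d}$.

(b) Pool all QI classes with fewer than $2\mu$ tuples. If a larger class exists, move $\mu$ of its tuples to the pool. Keep each larger class as a group. Then $g\le D+1$ and $L(\mathcal U)\le2\mu D$.

In both cases, apply Theorem 6. □

### 5.3 Several Sensitive Attributes

Treating several sensitive attributes as one forces the degree to grow with the reciprocal of the rarest joint frequency. We instead let the publisher specify $p$ *sensitive events*. These are arbitrary, possibly overlapping sets of records, such as those sharing a value or a conjunction of values. Condition 2 of Definition 1 now requires each tuple to match at most $b_E$ records of event $E$.

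We use dependent rounding [9]. Given weights $z_e\in[0,1]$ on a bipartite graph, it produces in polynomial time random $Z_e\in\{0,1\}$ with $\mathbb E Z_e=z_e$ and preserves every integral vertex degree. For any set $S$ of edges at one vertex, it ensures $\Pr[Z_e=1\ \forall e\in S]\le\prod_{e\in S}z_e$. Consequently, a sum $Y$ of such variables at one vertex satisfies

$$\Pr[Y\ge(1+\theta)M]\le e^{-\theta^2M/3}\qquad(M\ge\mathbb EY,\ 0<\theta\le1)\tag{3}$$

by [21]. The same bound holds for sampling without replacement [15].

**Theorem 7.** *Let $0<\varepsilon\le1$. Consider a feasible event policy of degree $\mu\ge2$ with all $b_E\ge100\varepsilon^{-2}\ln(4np)$. In expected polynomial time we can find a graph of degree μ that obeys the bounds $(1+\varepsilon)b_E$ and has expected loss at most $2(1+48\kappa)\,\mathrm{OPT}$.*

*Proof.* Take $\mathcal U$ from Theorem 1. Minimize $\sum z_{jU}\,c(\{j\}\cup U)$ over real $z\ge0$ subject to

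$$\sum_Uz_{jU}=1,\qquad\sum_jz_{jU}=|U|,\qquad\sum_{j\in E}z_{jU}\le b_E|U|/\mu .$$

As in Theorem 5, the vector $|N_j\cap U|/\mu$ shows that the minimum is at most $\mathrm{OPT}+L(\mathcal U)$. Dependent rounding assigns each record to one group and $|U|$ records to each $U$, at the same expected cost. By (3), the number of records of $E$ assigned to $U$ is at most $(1+\varepsilon/4)b_E|U|/\mu$, except with probability $(4np)^{-2}$.

In each group, choose a bijection σ from its tuples to its assigned records, with $\sigma(i)=i$ whenever record $i$ stayed in its own group. Put the tuples in a uniformly random cyclic order. Match tuple $i$ to record $i$ and to $\sigma(i')$ for its $\mu-1$ successors $i'$. By the choice of σ, these records are distinct. Each record $j$ assigned to $U$ has μ matches, all in $\{j\}\cup U$.

The successors of $i$ are a uniform sample of the other tuples of $U$, and $(\mu-1)/(|U|-1)\le\mu/|U|$. If the group bounds hold, (3) shows that $i$ has at most

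$$1+(1+\varepsilon/4)^2b_E\le(1+\varepsilon)b_E$$

matches in $E$, except with probability $(4np)^{-2}$. By a union bound, the construction fails with probability at most $1/8$. Repeating until it succeeds increases the expected loss by a factor of at most $8/7$. □

## 6 Resistance to Attacks

Our graphs depend on the SVs. We have proved that their matches satisfy the stated bounds. We have not proved that our algorithms resist minimality attacks [22], other attacks using knowledge of the algorithm [24], or learning-based attacks [17].

The separation in Theorem 2(b), however, does not depend on ignoring algorithm-aware adversaries. Fix the QIs and SV counts of that table, with $\ell\ge3$. Consider an adversary who knows the mechanism and regards all arrangements of the SVs as equally likely.

Let $\mathcal B$ be the event that every SV other than a and b is split evenly between the districts. If $\mathcal B$ holds, erase the district from the a- and b-records only. Otherwise, erase it from all records.

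The output reveals only whether $\mathcal B$ holds. Given $\mathcal B$, symmetry within districts and between a and b gives every tuple probability $1/\ell$ for each SV. The same holds given its complement, because the prior probability is also $1/\ell$. This mechanism thus leaves each individual's SV distribution unchanged. Yet on our table it has GCP $2/\ell$, against 1 for every ℓ-diverse partition.

## 7 Conclusions

For ℓ-diversity, heterogeneous generalization is worth a factor Θ(ℓ) in the worst case, far more than it can offer k-anonymity. The gain comes from moving individual records between groups, which the bucket-based construction cannot exploit. Grouping followed by transport realizes it, either within a constant factor for a fixed schema and relaxation, or with an additive error and no relaxation.

Two questions remain open. The first is whether a fixed schema admits a constant ratio with no relaxation on every input. This requires a stronger lower bound than transport provides. For example, take ℓ equally frequent SVs and two large districts, and move one tuple across a perfectly even split. Only $2(\ell-1)$ matches must cross, yet divisibility forces a record of every SV to span both districts. Methods for constrained forests [14] may help here.

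The second question is whether our multiplicative guarantees can be retained against an adversary who knows the algorithm.
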